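# The Channel Capacity Needed by Memoryless Privacy Mechanisms in Testing Against Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing against independence over a noisy channel when finite-alphabet data pass through a memoryless privacy mechanism that leaks at most $L$ nats per symbol. Zhou and Cao expressed the optimal type-II exponent as a nonconvex program in $L$ and the capacity $R$ per source symbol. We ask how far this exponent can fall below its value for unlimited capacity. For $R\ge L\ge1$, the largest loss over all finite sources is at least a constant times $\log\big(1+L^2/(1+R-L)^2\big)$. We prove an upper bound that matches up to an absolute constant for $R\le Le^L$, and up to a factor of order $1+L^{-1}\log(R/L)$ in general. For each fixed dependent source, we also find the exact leading term of the exponent as $L\to0$, uniformly in $R$. At $R=L$ it is proportional to $L/\log(1/L)$. Hence the quadratic approximation proposed earlier for this regime fails, and binary symmetric mechanisms are not optimal there for the standard binary example.

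**Index Terms:** Privacy-utility tradeoff, noisy channel, information bottleneck, alphabet-free bounds, high privacy limit.

## I. Introduction

In testing against independence, a detector decides whether its data are correlated with those of a remote transmitter. Ahlswede and Csiszár [1] found the optimal type-II exponent over a rate-limited link. Sreekumar and Gündüz [2] showed that a noisy channel affects this exponent only through its capacity.

Liao *et al.* [3] studied hypothesis testing under a mutual information privacy constraint, and Gilani *et al.* [4] added a communication constraint. Zhou and Cao [5] then characterized the privacy-utility tradeoff (PUT) over a noisy channel and proved a strong converse. They require a memoryless mechanism, so that each respondent can randomize their own record. Both [4] and [5] approximate the PUT by Euclidean information theory when leakage and capacity are small.

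Memorylessness has a cost in communication. A vector quantizer of rate $L$ leaks at most $L$ nats per symbol, and its output can be carried by a channel of capacity $L$. A memoryless mechanism instead adds noise that the transmitter cannot separate from the data, as in blind compression [6]. The formula in [5] does not reveal how much extra capacity this noise consumes.

Existing bounds give partial answers. With unlimited capacity, the PUT is the information bottleneck function [7], [8]. The support lemma shows that capacity $\log(|\mathcal U|+1)$ attains it, where $\mathcal U$ is the source alphabet. Hirche and Winter [9] give an approximate version that depends on the alphabet of the side information instead. The strong functional representation lemma [10], [11] yields an alphabet-free loss of order $\log L$ for large $L$, but this bound does not decrease as capacity grows. Its known tightness concerns the simulation of a prescribed channel, whereas here the designer may choose any mechanism.

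Our main contribution is an alphabet-free law for the loss, which is tight up to constants for $1\le L\le R\le Le^L$. In that range, the worst-case loss is of order $\log(1+L)$ at $R=L$, and of order $(L/R)^2$ for $R\ge2L$. Our second contribution is the exact leading term of the PUT under the high privacy limit, for every fixed dependent source. It shows that the capacity needed in this limit is of order $L\log(1/L)$.

Section II formulates the problem and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes. Two supporting lemmas are proved in the appendices.

## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown. We write $h$ and $d(\cdot\|\cdot)$ for binary entropy and binary divergence, and $x^\pm=\max\{\pm x,0\}$. Alphabets are finite, and symbols of probability zero are deleted. Constants in $O(\cdot)$ are absolute, except in Section VI.

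For a distribution $Q$ on $\mathcal U$, let $Q_V$ be the output distribution of $P_{V|U}$ with input $Q$, and put
$$\alpha(Q):=D(Q\|P_U),\qquad \beta(Q):=D(Q_V\|P_V).$$

### A. Problem Setting

The sequences $(U^k,V^k)$ have law $P_{UV}^k$ under $\mathrm H_1$ and $P_U^kP_V^k$ under $\mathrm H_2$. A mechanism $P_{Z|U}$ with $I(U;Z)\le L$ acts on each $U_i$ separately. The transmitter encodes $Z^k$ into at most $\tau k$ uses of a discrete memoryless channel $P_{Y|X}$. The detector observes the channel output and $V^k$. Put $R:=\tau C(P_{Y|X})$, where $C(P_{Y|X})$ is the capacity.

Fix a finite alphabet $\mathcal Z$ and a bound in $(0,1)$ on the type-I error probability. By [5, Theorems 1 and 2], the optimal type-II exponent is the maximum of $I(V;W)$ over Markov chains $V-U-Z-W$ with $I(U;Z)\le L$ and $I(Z;W)\le R$. We let the designer choose $\mathcal Z$, so the PUT is
$$F(R,L):=\sup\{I(V;W):\ V-U-Z-W,\ I(U;Z)\le L,\ I(Z;W)\le R\}.$$

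### B. Definition of the Loss

With unlimited capacity the PUT becomes
$$\theta(L):=\max\{I(V;Z):\ V-U-Z,\ I(U;Z)\le L\}.$$
By [1], [2], a mechanism with memory achieves $\theta(L)$ whenever $R\ge L$. For such $R$, define
$$\Delta(R,L):=\sup_{P_{UV}}\big[\theta(L)-F(R,L)\big],$$
where the supremum is over sources on all finite alphabets. We compare this loss with
$$\Psi(R,L):=\log\left(1+\frac{L^2}{(1+R-L)^2}\right).$$

## III. Main Results

### A. Achievability

**Theorem 1.** There is an absolute constant $c_1$ such that, for all $R\ge L\ge1$,
$$\Delta(R,L)\le c_1\left(1+\frac{\log(R/L)}{L}\right)\Psi(R,L).$$

The proof attaches to an optimal test channel a label that bounds its information density, and then samples a small codebook. The labeling is a form of information spectrum slicing [12]. Bounding the cost of a deterministic label by its entropy gives only order $(L/R)\log(R/L)$. To reach the quadratic order, we randomize the label and use the optimality of the test channel to show that the detector recovers almost all of the label's cost.

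### B. Converse and Discussions

**Theorem 2.** There is an absolute constant $c_2>0$ such that, for all $R\ge L\ge1$, some source with $\log|\mathcal U|=O(R)$ satisfies
$$\theta(L)-F(R,L)\ge c_2\Psi(R,L).$$

Thus $\Delta=\Theta(\Psi)$ throughout $1\le L\le R\le Le^L$. We note two consequences.

First, let $L\ge1$ and $e^{-L}\le\delta\le1$. The least $R\ge L$ that guarantees a loss of at most $\delta$ for every source is $\Theta(L/\sqrt\delta)$, regardless of the alphabet sizes.

Second, as $L\to\infty$, the worst-case loss is unbounded whenever $L\le R=L+o(L)$. A bounded loss requires the capacity to exceed the leakage by a constant fraction.

### C. The PUT under the High Privacy Limit

Fix a source with $I(U;V)>0$. For $\rho\ge0$, define
$$\Phi(\rho):=\sup\Big\{\sum_jm_j\beta(Q_j):\ \sum_jm_j\le\rho,\ \sum_jm_j\alpha(Q_j)\le1\Big\},$$
where the supremum is over finite families of weights $m_j\ge0$ and distributions $Q_j$ on $\mathcal U$.

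The function $\Phi$ is concave and nondecreasing. As $\rho\to\infty$, it tends to the strong data processing constant $s^*:=\sup_{Q\ne P_U}\beta(Q)/\alpha(Q)$ [13]. Let $u^*$ attain $D_{\max}:=\max_uD(P_{V|U=u}\|P_V)$. Since $\beta$ is convex,
$$\Phi(\rho)=\rho D_{\max}\quad\text{for }\rho\le\rho_0:=\frac1{\log(1/P_U(u^*))}.$$

**Theorem 3.** For every fixed source with $I(U;V)>0$, as $L\to0$,
$$F(R,L)=(1+o(1))\,L\,\Phi\left(\frac{R}{L\log(1/L)}\right)$$
uniformly in $R>0$. In particular,
$$F(L,L)\sim D_{\max}\frac{L}{\log(1/L)},$$
and a mechanism with two outputs attains this last order and constant.

The approximation to $F(L,L)$ in [5, Section III-D] is proportional to $L^2$. It is therefore too small by an unbounded factor for every dependent source. That approximation perturbs each output probability by a small relative amount. The mechanisms in Theorem 3 instead produce rare outputs that change the posterior substantially. Bhatt *et al.* [14] observed a related advantage of asymmetric quantizers at low mutual information.

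### D. Illustration via a Binary Example

Let $U$ be a uniform bit, and let $V$ be its output through a binary symmetric channel with crossover probability $p\ne1/2$. Here $\beta(Q)=\psi(\alpha(Q))$, where
$$\psi(s)=\log2-h\big(p*h^{-1}(\log2-s)\big)$$
and $*$ is binary convolution. Mrs. Gerber's lemma [15] states that $\psi$ is concave, so $\Phi(\rho)=\rho\,\psi(\min\{1/\rho,\log2\})$.

At $R=L\to0$, a Z-channel mechanism attains $(1+o(1))(\log2-h(p))L/\log(1/L)$. The formula of [4, Proposition 1], used in the numerical example of [5], is based on a symmetric mechanism and gives $(2+o(1))(1-2p)^2L^2$. That formula is thus not the optimum for small $R=L$, even among binary mechanisms. The single-letter coding theorems of [4], [5] are unaffected.

## IV. Proof of Theorem 1

### A. Preliminaries

We use three elementary facts.

- **(F1)** If $\mathbb Ee^N\le1$, then $\Pr\{N>s\}\le e^{-s}$ and $\mathbb EN^+\le1$. Hence the positive part of an information density has mean at most the mutual information plus one.
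- **(F2)** A nonnegative integer variable with mean at most $\mu$ has entropy at most $(1+\mu)\log(1+\mu)-\mu\log\mu\le1+\log(1+\mu)$.
- **(F3)** Since $\theta$ is concave and $0\le\theta(L)\le L$, we have $\theta(L-s)\ge\theta(L)-s$ for $0\le s\le L$. For $R\le R'$, erasing $W$ independently gives $F(R,L)\ge(R/R')F(R',L)\ge F(R',L)-(R'-R)$.

A *test channel* is a finite-valued $W$ with $V-U-W$. Its information densities and its *peak* are
$$\imath_U:=\log\frac{P(U|W)}{P(U)},\qquad \imath_V:=\log\frac{P(V|W)}{P(V)},\qquad \Pi(W):=\mathbb E\max_u\log\frac{P(u|W)}{P(u)}.$$
The first lemma shows that capacity slightly above the peak suffices.

**Lemma 4.** For every test channel $W$ and $0<\epsilon\le1/2$,
$$F\big(\Pi(W)+2\log(2/\epsilon)+2,\ I(U;W)+h(\epsilon)\big)\ge(1-\epsilon)I(V;W).$$

Let $\theta^*(\lambda):=\sup_W[I(V;W)-\lambda I(U;W)]$. The second lemma records the first- and second-order optimality conditions for this problem (cf. [7], [8]).

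**Lemma 5.** For $0<\lambda<1$, some test channel $W$ attains $\theta^*(\lambda)$. For this $W$, there is a function $\phi$ with $\mathbb Ee^{-\phi(U)/\lambda}\le1$ and
$$\mathbb E[\imath_V\mid U,W]=\lambda\imath_U+\phi(U).\tag{1}$$
Moreover, every function $f$ of $(U,W)$ satisfies
$$\mathbb E\operatorname{Var}(f\mid V,W)\ge(1-\lambda)\,\mathbb E\operatorname{Var}(f\mid W).\tag{2}$$

Lemmas 4 and 5 are proved in Appendices A and B.

### B. A Deterministic Label for Bounded $R/L$

Put $\sigma=1+R-L$ and $s=1+\log(1+4L/\sigma)$. We claim that
$$\theta(L)-F(R,L)\le3s+4.\tag{3}$$
This is immediate if $L\le s+1$. Otherwise, let $W$ attain $\theta(L-s-1)$, and put $S=\lfloor2\imath_U^+/\sigma\rfloor$. By (F1) and (F2), $\mathbb E\imath_U^+\le L-s$ and $H(S)\le s$.

The test channel $W'=(W,S)$ has $I(U;W')\le L-1$. Its information density is $\imath_U-\log P(S|W)$, and $\imath_U\le\sigma(S+1)/2$. Therefore $\Pi(W')\le L+\sigma/2$.

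Apply Lemma 4 with $\epsilon=1/(2L)$. Since $2\log\sigma\le\sigma/2+1$, the required capacity is at most
$$L+\sigma/2+2\log(4L)+2\le R+2s+2.$$
The resulting exponent is at least $\theta(L-s-1)-1/2$. Now (F3) gives (3).

When $R/L$ is bounded by a constant, $L/\sigma$ is bounded away from zero, so $3s+4=O(\Psi)$. It remains to treat large $R/L$.

### C. Comparing the Two Information Densities

Fix $K\ge2$ and $0<\lambda<1$, and put
$$\delta:=K^{-2}\left(1+\frac{\log K}{L}\right).$$
We will construct a test channel $W'$ such that
$$\Pi(W')\le c_3K\big(I(U;W')+L\big),\qquad I(V;W')-\lambda I(U;W')\ge\theta^*(\lambda)-O(\delta),\tag{4}$$
where $c_3$ is an absolute constant.

Take $W$ from Lemma 5. Define $\ell=12\log K$ and
$$\kappa=K\big(\mathbb E[\imath_U^+\mid W]+L\big),\qquad x=\min\Big\{\frac{\imath_U^+}{\kappa},K^2\Big\},\qquad y=\min\Big\{\frac{(\imath_V-\ell)^+}{\kappa},K^2\Big\}.$$
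Here $x$ is a function of $(U,W)$, $y$ is a function of $(V,W)$, and $\mathbb E[x\mid W]\le1/K$.

Let $N=\phi(U)^-+(\imath_V-\imath_U)^+$. We have $\mathbb Ee^{\imath_V-\imath_U}=\mathbb E[P(W|V)/P(W|U)]\le1$. Together with Lemma 5, this gives $\Pr\{N>s\}\le2e^{-s/2}$ for $s\ge0$.

Put $J=1\{y>x\}$ and $\tilde y=(1-J)y$, so that $0\le\tilde y\le x$. Since $J=1$ implies $N>\ell$,
$$\mathbb EJ\le2K^{-6},\qquad \mathbb E(N-\ell)^+\le4K^{-6}.\tag{5}$$

When $\imath_U>0$, equation (1) gives
$$\lambda\imath_U\le\mathbb E\big[\min\{\imath_V^+,\imath_U\}+N\mid U,W\big].$$
Multiply by $x/\imath_U\le1/\kappa$. The first term in the expectation becomes at most $y+\ell/\kappa$, and the second at most $\ell/\kappa+(N-\ell)^+$. Since $\kappa\ge KL$ and $y\le\tilde y+K^2J$,
$$\lambda x\le\mathbb E\Big[\tilde y+\frac{2\ell}{KL}+(N-\ell)^++K^2J\,\Big|\,U,W\Big].$$
This also holds when $\imath_U\le0$, because then $x=0$.

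Let $f$ be any function of $(U,W)$ with $0\le f\le x$. Using $\mathbb Ef\le1/K$, $f\le K^2$ and (5), we obtain
$$\mathbb E[f(\lambda x-\tilde y)]\le\frac{2\ell}{K^2L}+\frac3{K^2}=O(\delta).\tag{6}$$

Next, (2) and (5) give
$$\mathbb E(x-\tilde y)^2\ge\mathbb E\operatorname{Var}(x\mid V,W)-K^4\,\mathbb EJ\ge(1-\lambda)\mathbb Ex^2-3K^{-2}.$$
Combining this with (6) for $f=x$ yields
$$\mathbb E[\tilde y(x-\tilde y)]=(1-\lambda)\mathbb Ex^2+\mathbb E[x(\lambda x-\tilde y)]-\mathbb E(x-\tilde y)^2\le O(\delta).\tag{7}$$
Informally, the detector sees a large value of $\imath_U$ either almost exactly or hardly at all.

### D. Construction of the Random Label

Fix $W=w$. For $j\ge0$, let $p_j=\Pr\{2^j<x\le2^{j+1}\mid w\}$. Then $\sum_j2^jp_j\le1/K$.

Let $\Xi$ equal $2^{j+1}$ with probability $Kp_j$, and equal $1$ with the remaining probability. Let $\pi_w$ be the law of $\Xi$ plus an independent exponential variable of mean one. The mean of $\pi_w$ is at most $4$. Define
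$$\Lambda(z):=-\log\pi_w([z,\infty)).$$
This function is nondecreasing, is $1$-Lipschitz, and vanishes on $[0,1]$. It also satisfies $e^{\Lambda(z)}\le1/(Kp_j)$ for $z\le2^{j+1}$.

Given $(U,W)$, and independently of $V$, draw $S$ from $\pi_W$ conditioned on $S\ge x$. Given only $W=w$, the density of $S$ with respect to $\pi_w$ is
$$g_w(s)=\mathbb E\big[1\{x\le s\}e^{\Lambda(x)}\mid w\big],\qquad s\ge1.$$
The event $\{x\le1\}$ contributes between $1-1/K$ and $1$ to $g_w(s)$. Each dyadic interval contributes at most $1/K$. Hence
$$1-\frac1K\le g_w(s)\le1+\frac{1+\log_2\min\{s,K^2\}}K.$$
In particular, $1/2\le g_w\le3$ and $\mathbb E[S\mid w]\le12$. Since $(1+\log_2s)^2\le3s$ for $s\ge1$,
$$D(P_{S|w}\|\pi_w)\le\int(g_w-1)^2\,d\pi_w\le12K^{-2}.$$

The information cost of the label satisfies $I(U;S|W)\le\mathbb E\Lambda(x)$. For its benefit, note that $\tilde y$ is determined by $(V,J,W)$ and that $\tilde y\le x\le S$. Use $1\{s\ge\tilde y\}e^{\Lambda(\tilde y)}$ as a trial conditional density for $S$. The variational lower bound on mutual information gives
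$$I(V;S|W)\ge I(V,J;S|W)-H(J)\ge\mathbb E\Lambda(\tilde y)-12K^{-2}-H(J).$$

If $x\le1$, then $\Lambda(x)=\Lambda(\tilde y)=0$. If $x>1$, then
$$\lambda\Lambda(x)-\Lambda(\tilde y)\le\frac{\Lambda(x)}x(\lambda x-\tilde y)+\frac{\tilde y}x\big(\Lambda(x)-\Lambda(\tilde y)\big)\le\frac{\Lambda(x)}x(\lambda x-\tilde y)+\tilde y(x-\tilde y).$$
The function $f=1\{x>1\}\Lambda(x)/x$ lies in $[0,x]$. Thus (5)–(7) imply
$$\lambda I(U;S|W)-I(V;S|W)\le O(\delta).\tag{8}$$

To account for the truncation at $K^2$, add the label $S'=\lfloor\imath_U^+/(K^2\kappa)\rfloor$. Its mean is at most $K^{-3}$, so $H(S')=O(K^{-2})$ by (F2). Set $W'=(W,S,S')$. The second inequality in (4) follows from (8).

The information density between $U$ and $W'$ is
$$\imath_U+\Lambda(x)-\log g_W(S)-\log P(S'|W,S).$$
For every $u$ in the support of the posterior, $\imath_U\le\kappa(S+2K^2S')$ and $\Lambda(x)\le S$. Hence
$$\Pi(W')\le12\,\mathbb E\kappa+2\,\mathbb E\imath_U^++12+\log2+H(S').$$
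By (F1) and $I(U;W)\le I(U;W')$, this proves the first inequality in (4).

Although $S$ is continuous, the posterior of $U$ given $W'$ takes finitely many values. Merging equal posteriors makes $W'$ finite-valued and changes no quantity in (4).

### E. Completing the Proof

Let $\mathcal T$ be the class of test channels that satisfy the first inequality in (4). It contains the constant channel. It is closed under time sharing with the selector included in the output, since this averages $\Pi$ and both mutual informations. Therefore
$$\vartheta(m):=\sup\{I(V;W):\ W\in\mathcal T,\ I(U;W)\le m\}$$
is concave and nondecreasing.

Let $\lambda\ge0$ be a supergradient of $\vartheta$ at $m>0$. Every $W\in\mathcal T$ satisfies
$$\vartheta(m)-\lambda m\ge I(V;W)-\lambda I(U;W).$$
For $0<\lambda<1$, combining (4) with $\theta^*(\lambda)\ge\theta(m)-\lambda m$ gives
$$\vartheta(m)\ge\theta(m)-O(\delta).\tag{9}$$
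For $\lambda\ge1$, the constant channel gives $\vartheta(m)\ge m\ge\theta(m)$. For $\lambda=0$, we obtain (9) by applying (4) with parameters tending to zero.

Choose $\epsilon=1/(K^3L)$ and $m=L-h(\epsilon)>0$. Apply Lemma 4 to a test channel that nearly attains $\vartheta(m)$. The required capacity is at most
$$2c_3KL+2\log(2K^3L)+2\le c_4KL$$
for an absolute constant $c_4\ge1$. By (9) and (F3), the loss is at most $O(\delta)+h(\epsilon)+\epsilon L=O(\delta)$.

For $R\ge2c_4L$, take $K=R/(c_4L)$. Since $\Psi\ge(L/R)^2/2$, this proves Theorem 1 in that range. For smaller $R$, use (3). ∎

## V. Proof of Theorem 2

### A. The Source

Choose integers $r\ge1$ and $q\ge2$, and a number $0<a\le1/2$, such that $rat=L$, where $t=\log q$. Let $U=(U_1,\dots,U_r)$ have independent coordinates. Each is $0$ with probability $1-a$ and is otherwise uniform on $\{1,\dots,q\}$.

Let $A_1,\dots,A_r$ be independent fair bits, independent of $U$. Put
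$$V_i=A_iU_i,\qquad B_i=1\{U_i\ne0\},\qquad B_i'=A_iB_i.$$

Consider the mechanism that replaces each zero of $U$ by an independent uniform element of $\{1,\dots,q\}$. It has $I(U;Z)=L$ and $I(V;Z)=L/2$. Hence $\theta(L)\ge L/2$.

Now fix any chain admissible for $F(R,L)$, and put $\delta=L/2-I(V;W)$. It suffices to show that $\delta\ge c_2\Psi$.

### B. A Good Mechanism Must Hide the Support

As a function of $b\in[0,1]$, the expression $\frac12d(b\|a)-d(b/2\|a/2)$ vanishes to first order at $b=a$. Its second derivative is $1/[2(1-b)(2-b)]\ge1/4$. It is therefore at least $(b-a)^2/8\ge a\,d(b\|a)/16$. Apply this to the posterior of $B_i$ given $(Z,B^{i-1})$ to obtain
$$I(B';Z)\le\sum_iI(B_i';Z,B^{i-1})\le\Big(\frac12-\frac a{16}\Big)I(B;Z).\tag{10}$$

Given $B'$, the vector $V$ is independent of $(A,B)$. Given $B$, the coordinates of $U$ are independent. Thus
$$I(V;W|B')\le I(V;W|A,B)\le\mathbb E\sum_iA_i\,I(U_i;W|U^{i-1},B)=\tfrac12I(U;W|B).$$
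Together with (10), this gives
$$\frac L2-\delta\le\Big(\frac12-\frac a{16}\Big)I(B;Z)+\frac12I(U;W|B).$$
We also have $I(U;W|B)\le I(U;Z|B)\le L-I(B;Z)$ and $H(U|B)=L$. It follows that
$$I(B;Z)\le\frac{16\delta}a,\qquad H(U|B,W)\le2\delta+I(B;Z)\le\frac{17\delta}a.\tag{11}$$

### C. A Capacity Constraint Exposes the Support

Let $|B|=\sum_iB_i$. Since $P(U|B)=q^{-|B|}$, Bayes' rule gives
$$t|B|=\log\frac{P(W|Z)}{P(W)}+\underbrace{\log\frac{P(W|U)}{P(W|Z)}}_{N_1}+\underbrace{\log\frac{P(W)}{P(W|B)}}_{N_2}+\underbrace{\log\frac1{P(U|B,W)}}_{N_3}.$$
Here $\mathbb Ee^{N_1}\le1$ and $\mathbb Ee^{N_2}\le1$. Also $N_3\ge0$, and $\mathbb EN_3\le17\delta/a$ by (11).

Let $T$ be the positive part of the first logarithm, divided by $t$. It is a function of $(Z,W)$, so (F1) and (11) give
$$|B|\le T+\frac{N_1+N_2+N_3}t,\qquad \mathbb ET\le\frac{R+1}t,\qquad I(B;T)\le\frac{16\delta}a.\tag{12}$$

### D. Choice of Parameters

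*The quadratic bound.* Take $r=1$, $q=\lceil e^{60R}\rceil$ and $a=L/t$. Then $60R\le t\le61R$ and $a\ge1/t$. Suppose that $\delta\le a^2/128$.

By (12), $\Pr\{T\ge1/2\}\le1/4$. If $B=1$ and $T<1/2$, then some $N_j$ exceeds $t/6$. Hence
$$\Pr\{B=1,\ T<1/2\}\le2e^{-t/6}+\frac{102\delta}{at}\le\frac a2.$$
Thus $\Pr\{T\ge1/2\mid B=1\}\ge1/2$, and so $I(B;T)\ge a\,d(\frac12\|\frac14)>a/8$. This contradicts (12). Consequently,
$$\delta>\frac1{128}\Big(\frac L{61R}\Big)^2.\tag{13}$$

*The logarithmic bound.* Put $\sigma=1+R-L$, and suppose that $L\ge\sigma$. Take $q=\lceil e^\sigma\rceil$, $r=\lceil2L/t\rceil$ and $a=L/(rt)$. Then $\sigma\le t\le2\sigma$, $1/4\le a\le1/2$ and $r\ge L/\sigma$.

Since $\mathbb E|B|=L/t$, (12) and (F1) give
$$\mathbb E\big|\,|B|-T\big|=\mathbb ET-\mathbb E|B|+2\,\mathbb E(|B|-T)^+\le5+136\delta.$$
Applying (F2) to the absolute value of $|B|-\lfloor T\rfloor$, and allowing $\log2$ for its sign, yields
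$$H(|B|\mid T)\le2+\log(7+136\delta).$$
The largest atom of the binomial variable $|B|$ is $O(r^{-1/2})$, so $H(|B|)\ge\frac12\log r-O(1)$. By (12),
$$64\delta+\log(7+136\delta)\ge\tfrac12\log(L/\sigma)-O(1).$$

Hence $\delta$ is at least a constant times $\Psi$ once $L/\sigma$ exceeds an absolute constant $c_5$. If instead $L/\sigma\le c_5$, then $R\le(c_5+1)\sigma$, and (13) gives the same conclusion. Both sources have $\log|\mathcal U|=r\log(q+1)=O(R)$. ∎

## VI. Proof of Theorem 3

In this section constants may depend on the source. Put $\ell=\log(1/L)$ and $\rho=R/(L\ell)$. To prove uniformity, it suffices to consider sequences with $L\to0$ and $\rho\to\rho_\infty\in[0,\infty]$.

### A. Achievability

Fix $\rho'>0$, a family $(m_j,Q_j)_{j\ge1}$ feasible for $\Phi(\rho')$, and $\epsilon\in(0,1)$. Let $Z=j$ have probability $(1-\epsilon)Lm_j$ and posterior $Q_j$. Assign the remaining probability to $Z=0$. Its posterior is $P_U+O(L)$, which is a distribution for small $L$.

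For small $L$, we then have
$$I(U;Z)\le(1-\epsilon)L+O(L^2)\le L,\qquad H(Z)\le(1-\epsilon)\rho'L\ell+O(L)\le\rho'L\ell.$$
Taking $W=Z$ gives utility at least $(1-\epsilon)L\sum_jm_j\beta(Q_j)$. Hence, for each fixed $\rho'$,
$$F(\rho'L\ell,L)\ge(1-o(1))L\Phi(\rho').$$

If $\rho_\infty>0$, let $\rho'\uparrow\rho_\infty$. If $\rho_\infty=0$, take $\rho'=\rho_0$ and apply (F3) together with the linearity of $\Phi$ on $[0,\rho_0]$. In this case the family consists of the point mass at $u^*$, so $Z$ is binary.

### B. Converse

If $\rho_\infty=\infty$, the bound $I(V;W)\le I(V;Z)\le s^*L$ suffices. Assume now that $\rho$ is bounded.

Fix an admissible chain, and let $Q_z$ and $Q_w$ denote posteriors of $U$. Bounding divergence by $\chi^2$-divergence gives $\beta(Q)=O(\|Q-P_U\|_1^2)$.

Call $z$ *informative* if $\|Q_z-P_U\|_1>\ell^{-2}$. By Pinsker's inequality, informative symbols have total probability $\eta\le2L\ell^4$. Let $p_w$ be their total probability given $W=w$, and put $D_w=D(P_{Z|w}\|P_Z)$.

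*Case 1: $p_w\le\ell^{-2}$.* Write
$$Q_w-P_U=\sum_z\big(P(z|w)-P(z)\big)(Q_z-P_U).$$
By Pinsker's inequality, the uninformative terms have total norm at most $\ell^{-2}\sqrt{2D_w}$. Since $\sum_z(\sqrt{P(z|w)}-\sqrt{P(z)})^2\le D_w$, the Cauchy–Schwarz inequality bounds the informative terms by $2\sqrt{2(p_w+\eta)D_w}$. Therefore $\beta(Q_w)=O(D_w/\ell^2)$.

*Case 2: $p_w>\ell^{-2}$.* Here
$$D_w\ge d(p_w\|\eta)\ge p_w\log\frac{p_w}{e\eta}\ge p_w\big(\ell-O(\log\ell)\big).\tag{14}$$
In particular, $D_w\ge\ell^{-2}$ for small $L$. Convexity of $\beta$ gives
$$\beta(Q_w)\le\sum_{z\text{ informative}}P(z|w)\beta(Q_z)+O(\ell^{-4}),$$
and the error term is again $O(D_w/\ell^2)$.

For informative $z$, put $m_z=\Pr\{Z=z,\ p_W>\ell^{-2}\}/L$. The leakage constraint gives $\sum_zm_z\alpha(Q_z)\le1$. Averaging (14) and using $\mathbb ED_W\le R$ gives $\sum_zm_z\le(1+o(1))\rho$. Combining the two cases,
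$$I(V;W)=\mathbb E\beta(Q_W)\le L\,\Phi\big((1+o(1))\rho\big)+O(L\rho/\ell).$$
The function $\Phi$ is concave with $\Phi(0)=0$, and $\Phi(\rho)/\rho$ is bounded away from zero for bounded $\rho$. The right side is therefore $(1+o(1))L\Phi(\rho)$. ∎

## VII. Conclusion

We determined, up to absolute constants, the worst-case loss that a noisy channel causes to memoryless privacy mechanisms when $1\le L\le R\le Le^L$. We also found the leading term of the PUT as $L\to0$ for every fixed dependent source.

For $R>Le^L$, our worst-case bounds differ by a factor of order $\log(R/L)/L$, and we do not know whether this factor is necessary. We have also not determined the worst case over sources when $L<1$, since the convergence in Theorem 3 may depend on the source.

## Appendix

### A. Proof of Lemma 4

The construction combines sensitivity sampling [16] with a likelihood encoder [17]. Put
$$M=4/\epsilon^2,\qquad \pi_w=\min\{1,M\max_uP(w|u)\}.$$
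Form a codebook $\mathcal C$, independent of $(U,V)$, by including each $w$ independently with probability $\pi_w$.

The sum $\Sigma_u=\sum_{w\in\mathcal C}P(w|u)/\pi_w$ has mean one and variance at most $1/M$. Forcing a given $w$ into $\mathcal C$ increases it by at most $1/M$. Hence
$$\omega_{uw}:=\mathbb E\Big[\frac1{\max\{1,\Sigma_u\}}\,\Big|\,w\in\mathcal C\Big]\ge1-M^{-1/2}-M^{-1}\ge1-\epsilon.$$

Given $U=u$ and $\mathcal C$, output $\hat W=w\in\mathcal C$ with probability
$$\frac{1-\epsilon}{\omega_{uw}}\cdot\frac{P(w|u)}{\pi_w\max\{1,\Sigma_u\}}\le\frac{P(w|u)}{\pi_w}.$$
These probabilities sum to at most one. With the remaining probability, output an erasure symbol. Averaged over $\mathcal C$, the channel from $U$ to $\hat W$ is exactly $P_{W|U}$ followed by erasure with probability $\epsilon$. Thus
$$I(V;\hat W|\mathcal C)\ge I(V;\hat W)=(1-\epsilon)I(V;W).$$

Let $\nu_{\mathcal C}$ give mass $(1-\epsilon)P(w)/\pi_w$ to each $w\in\mathcal C$, and mass $\epsilon$ to the erasure symbol. Its total mass has mean one, so the expected logarithm of its total mass is nonpositive. Using $\nu_{\mathcal C}$ as a reference measure gives
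$$I(U;\hat W|\mathcal C)\le\mathbb E\log\frac{P(\hat W|U,\mathcal C)}{\nu_{\mathcal C}(\hat W)}\le I(U;W)+h(\epsilon),$$
$$H(\hat W|\mathcal C)\le\mathbb E\log\frac1{\nu_{\mathcal C}(\hat W)}\le\Pi(W)+\log M+h(\epsilon).$$

Keep the encoder for each codebook fixed. Maximizing $I(V;\hat W|\mathcal C)$ over the law of $\mathcal C$, subject to these two upper bounds, is a linear program. It has an optimum supported on at most three codebooks.

For that optimum, use the mechanism $Z=(\mathcal C,\hat W)$ and let the transmitter forward $Z$. The leakage is $I(U;\hat W|\mathcal C)$, and $H(Z)\le H(\hat W|\mathcal C)+\log3$. Since $h(\epsilon)+\log3<2$, the lemma follows. ∎

### B. Proof of Lemma 5

Put $G=\beta-\lambda\alpha$. The value $\theta^*(\lambda)$ is the concave envelope of the continuous function $G$, evaluated at $P_U$. By Carathéodory's theorem, it is attained by a finite mixture of posteriors $Q_w$.

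Since $P_U$ is interior to the simplex, the envelope has a supporting affine function there. That is, there is a function $\phi$ with $G(Q)\le\mathbb E_Q\phi$ for all $Q$, with equality at each $Q_w$. In particular, $-\lambda\alpha(Q)\le\mathbb E_Q\phi$. Taking $Q\propto P_Ue^{-\phi/\lambda}$ gives $\mathbb Ee^{-\phi(U)/\lambda}\le1$.

On the support of $Q_w$, define $f_w(u)=\mathbb E[\imath_V-\lambda\imath_U\mid U=u,W=w]$. For $Q$ supported there,
$$0\le\mathbb E_Q\phi-G(Q)=\mathbb E_Q[\phi-f_w]+\lambda D(Q\|Q_w)-D\big(Q_V\|(Q_w)_V\big),$$
with equality at $Q=Q_w$.

The divergences vanish to first order at $Q_w$. Hence $\phi-f_w$ is constant on the support. Its mean under $Q_w$ is zero, so $\phi=f_w$ there, which is (1).

Finally, take $Q=Q_w\big(1+s(f-\mathbb E[f\mid w])\big)$ and expand to second order in $s$. This gives
$$\operatorname{Var}\big(\mathbb E[f\mid V,w]\mid w\big)\le\lambda\operatorname{Var}(f\mid w).$$
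The law of total variance now yields (2). ∎
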